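# On the Log-exponential Trajectory: A Short Proof of Superlinear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Zhang showed that the log-exponential trajectory of a linear program approaches the optimal set, and that a damped Newton method converges superlinearly to any prescribed point of the trajectory. We give a short, self-contained proof, assuming only full row rank and a strictly positive feasible point. The simplification comes from proving that the line search eventually takes full steps *before* proving that the iterates converge. No separate global convergence analysis is then needed. For a fixed value of the trajectory parameter the rate is quadratic.

**Keywords:** Armijo rule, damped Newton method, linear programming, log-exponential function, superlinear convergence

## 1. Introduction

Interior point methods approach a solution of the linear program

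$$\min\{c^Tw \mid Aw=b,\ w\ge 0\},\qquad A\in\mathbf R^{m\times n},\quad m,n\ge1,$$

along a curve obtained by perturbing the complementarity conditions. The classical central path prescribes the product of each variable and its dual slack. Sun and Zhang (2003) studied a different perturbation, applied to the Karmarkar form of the problem.

Fix $\mu\in\mathbf R$ and put $N=n+1$, $B=[A,-b]$ and $\bar c=(c^T,-\mu)^T$. Let $B_i$ be the $i$-th column of $B$ and $e$ the vector of ones. The Karmarkar pair is

$$\min\{\bar c^Tx\mid x\in\mathcal F_P\},\qquad \mathcal F_P=\{x\in\mathbf R^N\mid Bx=0,\ e^Tx=1,\ x\ge0\},\tag{ALP}$$

$$\max\{z\mid (y,z,s)\in\mathcal F_D\},\qquad \mathcal F_D=\{(y,z,s)\mid B^Ty+ze+s=\bar c,\ s\ge0\}.\tag{ALD}$$

In applications $\mu$ is the optimal value of the original program, but its value plays no part below. The *log-exponential trajectory* consists of the solutions, for $t>0$, of

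$$x\in\mathcal F_P,\qquad (y,z,s)\in\mathcal F_D,\qquad x>0,\qquad s=-t\log x,\tag{1}$$

with the logarithm taken componentwise. It is computed by minimizing

$$\Phi_t(y)=t\log\sum_{i=1}^N\exp\big((B_i^Ty-\bar c_i)/t\big),\qquad y\in\mathbf R^m.\tag{2}$$

Throughout the paper we assume:

**(A)** *$A$ has full row rank, and $Aw=b$ has a solution $w>0$.*

The main result of Sun and Zhang is that the damped Newton method for $\Phi_t$ converges superlinearly, from any starting point, to the trajectory point with parameter $t$ (their Theorem 4). This point is optimal to within $t\log N$ and approaches the optimal set as $t\downarrow0$ (their Theorems 1 and 2). We prove all of this under (A), using none of their lemmas.

Their analysis of the algorithm has three stages: global convergence by a subsequence argument, acceptance of the unit stepsize near the limit, and the local rate. The shortest earlier treatment known to us that applies to $\Phi_t$ is the two-phase analysis in Boyd and Vandenberghe (2004, Section 9.5.3). It fixes a threshold for the gradient norm. One estimate bounds the stepsize from below, a second gives unit stepsizes under the threshold, and an induction keeps the iterates under it.

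Our proof needs no threshold, no lower bound on the damped stepsizes and no such induction. It rests on one estimate: *every short trial step is accepted*. The steps taken tend to zero because the objective is bounded below. Hence backtracking eventually stops, and convergence follows from that.

The ingredients have precedents. Inspecting the last rejected trial step is a standard device (Bertsekas, 1999, Proposition 1.2.1). The closest argument we know is Lemma 3 of Royer and Wright (2018), who show for a cubic decrease test that rejection of a full Newton step guarantees a fixed decrease. Karimireddy, Stich and Jaggi (2018) use the accuracy of the quadratic model on short steps in a trust-region method. What we contribute is the arrangement of the proof. The quadratic rate itself follows from the classical theory.

The trajectory goes back to the entropic approach of Fang (1992). Our proofs of the gap bound and of the approach to the optimal set are the usual entropy and compactness arguments, and we do not claim them as new. Cominetti and San Martín (1994) showed that the primal convergence is exponentially fast. Weed (2018) made this explicit, and Müller, Çaycı and Montúfar (2024) improved the exponent. For (ALP), we obtain Weed's exponent from the same one-line inequality that gives the gap bound. This replaces his three entropy lemmas and fixed-point inequality.

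Section 2 treats the trajectory and Section 3 the algorithm. Section 4 comments on the scope of the argument.

## 2. The log-exponential trajectory

For $p\in\mathcal F_P$ and $(y,z,s)\in\mathcal F_D$, multiplying the dual equation by $p^T$ gives weak duality in the form

$$\bar c^Tp-z=p^Ts\ge0.\tag{3}$$

For fixed $t>0$, define

$$\xi_i(y)=\exp\big((B_i^Ty-\bar c_i-\Phi_t(y))/t\big),\qquad i=1,\dots,N.$$

These numbers are positive and sum to one. Hence $-t\log\xi(y)>0$ and

$$\big(y,\,-\Phi_t(y),\,-t\log\xi(y)\big)\in\mathcal F_D\qquad\text{for every }y\in\mathbf R^m.\tag{4}$$

Differentiating (2), we find that the gradient $g$ and the Hessian $H$ of $\Phi_t$ satisfy

$$g(y)=B\xi(y),\qquad u^TH(y)u=\frac1t\sum_{i=1}^N\xi_i(y)\big(B_i^Tu-g(y)^Tu\big)^2.\tag{5}$$

**Lemma 1.** *Each set $K_r=\{(y,z,s)\in\mathcal F_D\mid z\ge r\}$ is compact. The function $\Phi_t$ has compact level sets and a positive definite Hessian. Consequently $g$ has exactly one zero, the minimizer of $\Phi_t$.*

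*Proof.* By (A), $\hat x=(w^T,1)^T/(1+e^Tw)$ is a strictly positive point of $\mathcal F_P$. The linear map $T(y,z)=B^Ty+ze$ is injective: if $T(y,z)=0$, then $z=\hat x^TT(y,z)=0$, so $A^Ty=0$ and $y=0$.

On the closed set $K_r$, (3) gives $\hat x^Ts\le\bar c^T\hat x-r$. This bounds $s$, and therefore also $(y,z)$, since $T(y,z)=\bar c-s$. By (4), the closed set $\{y\mid\Phi_t(y)\le-r\}$ lies in a projection of $K_r$, so it is compact too. Finally, the sum in (5) vanishes only if $T(u,-g(y)^Tu)=0$, which forces $u=0$. □

Let $z^*$ be the optimal value of (ALD). Let $X^*$ and $Y^*$ be the solution sets of (ALP) and (ALD).

**Theorem 1.** *Under (A), system (1) has exactly one solution $(x(t),y(t),z(t),s(t))$ for each $t>0$. Here $y(t)$ minimizes $\Phi_t$, $z(t)=-\Phi_t(y(t))$, $x(t)=\xi(y(t))>0$ and $s(t)>0$. Moreover,*

$$z(t)\le z^*\le\bar c^Tx(t)\le z(t)+t\log N.\tag{6}$$

*Proof.* The dual equation and $s=-t\log x$ give $x_i=\exp((B_i^Ty+z-\bar c_i)/t)$. Then $e^Tx=1$ says that $z=-\Phi_t(y)$ and $x=\xi(y)$, and $Bx=0$ says that $g(y)=0$. Existence, uniqueness and positivity now follow from Lemma 1 and (4).

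Suppose that $p\in\mathcal F_P$ and $\gamma>0$ satisfy $\gamma p\le x(t)$. By (3) and the concavity of the logarithm,

$$\bar c^Tp-z(t)=t\sum_ip_i\log\frac1{x_i(t)}\le t\log\sum_i\frac{p_i}{x_i(t)}\le t\log\frac N\gamma.\tag{7}$$

Taking $p=x(t)$ and $\gamma=1$ gives the last inequality in (6). The first two follow from feasibility and (3). □

**Theorem 2.** *Under (A),*

$$\lim_{t\downarrow0}\operatorname{dist}(x(t),X^*)=0,\qquad\lim_{t\downarrow0}\operatorname{dist}\big((y(t),z(t),s(t)),Y^*\big)=0.$$

*Proof.* By (6), the trajectory stays for $t\le1$ in the compact set $\mathcal F_P\times K_r$, where $r=z^*-\log N$. Also by (6), each of its cluster points as $t\downarrow0$ satisfies $\bar c^Tx=z$, and so lies in $X^*\times Y^*$ by (3). □

Inequality (7) also gives the primal rate. If every vertex of $\mathcal F_P$ is optimal, then $x(t)\in X^*$ for all $t$. Otherwise, let $\Delta>0$ be the least value of $\bar c^Tv-z^*$ over the nonoptimal vertices $v$.

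**Corollary 1.** *Under (A), if $\mathcal F_P$ has a nonoptimal vertex, then for every $t>0$ the $\ell_1$ distance from $x(t)$ to $X^*$ is at most $2N\exp(-\Delta/t)$.*

*Proof.* Write $x(t)=(1-\gamma)x^*+\gamma p$, where $\gamma\in[0,1]$, $x^*\in X^*$, and $p$ is a convex combination of nonoptimal vertices. Then $\|x(t)-x^*\|_1\le2\gamma$. If $\gamma>0$, (6) and (7) give $\Delta\le\bar c^Tp-z(t)\le t\log(N/\gamma)$, that is, $\gamma\le N\exp(-\Delta/t)$. □

**Remark 1.** Sun and Zhang use both parts of (A). They also require the original program and its dual to have bounded feasible sets. We have dropped this requirement, which cannot be met when both sets are nonempty (Clark, 1961).

Condition (A) is necessary for (1) to have a unique solution. Any solution yields the feasible point $w=(x_1,\dots,x_n)^T/x_N>0$. If also $A^Tu=0$ with $u\neq0$, then $B^Tu=0$, and replacing $y$ by $y+u$ gives a second solution.

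## 3. An unconstrained approach for reaching the trajectory

Fix $t>0$. From now on all vector norms are Euclidean.

**Algorithm 1**

**Step 1** Take any $y^0\in\mathbf R^m$, $\rho\in(0,1/2)$ and $\beta\in(0,1)$. Put $k=0$.

**Step 2** Stop if $g(y^k)=0$. Otherwise put $d^k=-H(y^k)^{-1}g(y^k)$.

**Step 3** Let $\alpha_k$ be the first number $\alpha$ among $1,\beta,\beta^2,\dots$ for which the *trial step* $v=\alpha d^k$ satisfies, at $y=y^k$, the Armijo test

$$\Phi_t(y+v)-\Phi_t(y)\le\rho\,g(y)^Tv.\tag{8}$$

**Step 4** Put $y^{k+1}=y^k+\alpha_kd^k$, increase $k$ by one and go to Step 2.

**Remark 2.** This is Algorithm 2 of Sun and Zhang. They express it through

$$W=B\operatorname{diag}(\xi)B^T=tH+gg^T,\qquad q=W^{-1}g,\qquad\eta=g^Tq.$$

Since $tHq=(1-\eta)g$, their direction $-tq/(1-\eta)$ is the Newton direction, and their line search test is (8).

The level set $L=\{y\mid\Phi_t(y)\le\Phi_t(y^0)\}$ is compact, $H$ is positive definite, and $\Phi_t$ is infinitely differentiable. By compactness and Taylor's formula, there are constants $\sigma,M>0$ such that $H(y)\succeq\sigma I$ on $L$ and

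$$\Phi_t(y+v)-\Phi_t(y)\le g(y)^Tv+\tfrac12v^TH(y)v+M\|v\|^3,\tag{9}$$

$$\|g(y+v)-g(y)-H(y)v\|\le M\|v\|^2\tag{10}$$

for all $y\in L$ and $\|v\|\le1$. Put $\delta=\min\{1,(\tfrac12-\rho)\sigma/M\}$.

**Lemma 2.** *If $y\in L$, $-g(y)^Tv\ge v^TH(y)v$ and $\|v\|\le\delta$, then (8) holds.*

*Proof.* By (9), the left side of (8) minus its right side is at most

$$(1-\rho)g(y)^Tv+\tfrac12v^TH(y)v+M\|v\|^3\le-(\tfrac12-\rho)\sigma\|v\|^2+M\|v\|^3\le0.\qquad\square$$

**Theorem 3.** *Under (A), Algorithm 1 is well defined for every $t>0$ and every $y^0$. Either it stops at $y(t)$, or $y^k\to y(t)$ and, for all sufficiently large $k$,*

$$\alpha_k=1,\qquad\|y^{k+1}-y(t)\|\le\frac M\sigma\,\|y^k-y(t)\|^2.$$

*In particular, the convergence is superlinear.*

*Proof.* If $y^k\in L$, every trial step $v=\alpha d^k$ satisfies

$$-g(y^k)^Tv=\alpha^{-1}v^TH(y^k)v\ge v^TH(y^k)v\ge\sigma\|v\|^2.$$

So the line search ends, by Lemma 2, and the accepted step lowers $\Phi_t$ by at least $\rho\sigma\|y^{k+1}-y^k\|^2$, by (8). The iterates therefore stay in $L$. If the algorithm stops, it does so at $y(t)$, the only zero of $g$. Otherwise $y^{k+1}-y^k\to0$, because $\Phi_t$ is bounded below.

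Whenever $\alpha_k<1$, the trial step $(y^{k+1}-y^k)/\beta$ was rejected, so by Lemma 2 it is longer than $\delta$. This can happen only finitely often. Thus $\alpha_k=1$ for large $k$.

It follows that $d^k\to0$, and hence $g(y^k)=-H(y^k)d^k\to0$. Since $L$ is compact and $y(t)$ is the only zero of $g$, we get $y^k\to y(t)$. Finally, for large $k$,

$$y^{k+1}-y(t)=H(y^k)^{-1}\big[g(y(t))-g(y^k)-H(y^k)(y(t)-y^k)\big],$$

and (10) gives the stated rate. □

Given $\epsilon>0$, choose $t<\epsilon/\log N$. By (6), the limit of the algorithm yields a feasible primal-dual pair with duality gap less than $\epsilon$. The dual points (4) at $y=y^k$ are feasible at every iteration and $\epsilon$-optimal for large $k$. The vectors $\xi(y^k)$ tend to the $\epsilon$-optimal primal point $x(t)$, with error $O(\|y^k-y(t)\|)$.

Sun and Zhang also prove convergence for a rescaled direction (their Algorithm 1 and Theorem 3). Lemma 2 covers this case as well.

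**Corollary 2.** *Under (A), if Step 2 uses $d^k=-W(y^k)^{-1}g(y^k)$ instead, the algorithm is well defined and either stops at $y(t)$ or converges to it.*

*Proof.* Since $W\succeq tH$, a trial step $v=\alpha d^k$ satisfies

$$-g(y^k)^Tv=\alpha^{-1}v^TW(y^k)v\ge(t/\alpha)\,v^TH(y^k)v.$$

Lemma 2 therefore applies when $\alpha\le t$ and $\|v\|\le\delta$, so the line search ends. Each accepted step lowers $\Phi_t$ by at least $\rho t\sigma\|y^{k+1}-y^k\|^2$. Thus the iterates stay in $L$ and, unless the algorithm stops, $y^{k+1}-y^k\to0$.

For large $k$ the last rejected trial step, if there is one, is shorter than $\delta$, which forces $\alpha_k/\beta>t$. Hence $\alpha_k\ge\min\{1,\beta t\}$ for large $k$. So $d^k\to0$ and $g(y^k)=-W(y^k)d^k\to0$, and $y^k\to y(t)$ as before. □

## 4. Concluding remarks

The proof of Theorem 3 uses the log-exponential function only through Lemma 1 and smoothness. It applies unchanged to any three times continuously differentiable function on $\mathbf R^m$ with a positive definite Hessian and a compact initial level set.

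It also counts the damped iterations. Each has length greater than $\beta\delta$, so there are at most

$$\frac{\Phi_t(y^0)-\Phi_t(y(t))}{\rho\sigma\beta^2\delta^2}$$

of them. The constants $\sigma$ and $\delta$ depend on $t$ and $y^0$, and we have not estimated them as $t\downarrow0$. The count is therefore not a polynomial complexity bound, and the question raised by Sun and Zhang of how to follow the trajectory efficiently is not addressed here.
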